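# A short proof of epsilon-optimality for the two-action Ergodic Discretized Estimator Learning Automaton in stationary environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, elementary proof of the theorem of Vasilakos and Papadimitriou on their two-action EDEL learning automaton: in every stationary environment with distinct reward probabilities, the automaton is epsilon-optimal for every sufficiently large fixed window size. The original argument treats the automaton as a birth-death chain, and we show that it has a gap. We replace the birth-death calculation by one linear balance inequality. The proof keeps the original condition on the window size and allows any initial state. It covers the linear output function, and more generally any output function obtained by sampling a fixed increasing bijection of [0,1].

## I. INTRODUCTION

A learning automaton repeatedly chooses an action, receives a random reward or penalty, and adjusts its choice probabilities. It is called discretized when these probabilities lie on a finite grid. Such an automaton is epsilon-optimal when refining the grid drives the long-run probability of the best action to one. The survey by Narendra and Thathachar [1] gives the background.

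Discretized automata may react directly to the last response, or they may follow estimates of the reward probabilities. Schemes of the first kind were analysed by Oommen [2] and by Oommen and Christensen [3]. The ergodic discretized estimator learning automaton (EDEL) of Vasilakos and Papadimitriou [4] is of the second kind. It estimates each reward probability from a window holding the last $W$ responses to that action.

The main theorem of [4] states that EDEL is epsilon-optimal when $W$ is large enough. The argument given there overlooks the dependence between the windows and the choice probabilities, and we know of no later proof that repairs it.

We give a complete proof of about the same length. It compares the stationary masses of adjacent intervals, so it needs neither explicit binomial sums nor a formula for the stationary distribution. The only outside results it uses are Chebyshev's inequality and the convergence theorem for finite Markov chains.

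Section II reviews related work and Section III defines the automaton. Section IV explains the gap, and can be skipped by a reader who wants only the proof. The theorem is stated and proved in Section V, and Section VI concludes.

## II. ESTIMATOR ALGORITHMS

Estimator algorithms go back to Thathachar and Sastry [5], and a discretized pursuit algorithm is due to Oommen and Lanctôt [6]. Martin and Tilak [7] found a gap in the usual epsilon-optimality proofs for pursuit algorithms, and gave a proof for the continuous scheme with a vanishing step size. Zhang, Oommen, Granmo and Jiao [8] then treated the discretized scheme. These results concern estimates built from the whole history. They do not apply to EDEL, whose estimates do not become more accurate with time.

Our proof borrows three ideas. The condition on $W$, and the picture of a stationary mass that grows geometrically towards the best action, come from [4]. Freezing a slowly moving parameter is the standard averaging device of stochastic approximation [9]. Obtaining geometric bounds by applying stationarity to a truncated Lyapunov function is a method used by Bertsimas, Gamarnik and Tsitsiklis [10]; see Hajek [11] for earlier bounds from drift conditions.

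## III. FORMAL DEFINITION OF THE EDEL LEARNING AUTOMATON

As in the formal definition and the proof in [4], there are two actions $a_1,a_2$ with fixed reward probabilities $d_1,d_2$. When $a_i$ is selected, the response is 1 (reward) with probability $d_i$ and 0 (penalty) otherwise, independently of the past.

The state at time $t$ is

$$X(t)=(s(t),w_1(t),w_2(t)).$$

Here $s(t)\in\{0,\dots,N\}$ will be called the *level*, and $N$ is the resolution parameter. The *window* $w_i(t)\in\{0,1\}^W$ stores the last $W$ responses to $a_i$, and its average is the estimate $d_i'(t)$. The initial state is arbitrary and may depend on $N$.

The choice probabilities are

$$P_1(t)=g(s(t)/N),\qquad P_2(t)=1-P_1(t),$$

where $g$ is a fixed continuous, strictly increasing function with $g(0)=0$ and $g(1)=1$. The proof in [4] addresses the linear case $g(x)=x$.

One iteration consists of three operations.

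1. Select an action $a_i$ according to $P_1,P_2$, and let $a_j$ be the other action. Insert the response into $w_i$ and discard the oldest entry.
2. Using the updated estimates, set $a_{opt}=a_i$ if $d_i'>d_j'$, and $a_{opt}=a_j$ otherwise.
3. Replace $s$ by $\min(s+1,N)$ if $a_{opt}=a_1$, and by $\max(s-1,0)$ if $a_{opt}=a_2$.

We shall use two consequences of this rule:

$$d_1'>d_2'\ \Longrightarrow\ a_{opt}=a_1, \tag{1}$$

$$a_2\text{ is selected and }d_2'=0\ \Longrightarrow\ a_{opt}=a_1. \tag{2}$$

## IV. THE ROLE OF THE LOWEST LEVELS

The argument in [4] computes $\Pr[d_1'>d_2']$ as if the windows were independent Bernoulli samples. It then uses this number as a lower bound for the probability of moving up from each level. However, the level carries information about the windows. For example, by (1), an iteration that ends at level 0 always ends with $d_1'\le d_2'$.

This is a real obstruction. The argument uses the rule for $a_{opt}$ only through (1), so it would apply equally to a variant of EDEL that resolves every tie in favor of $a_2$. For that variant the conclusion is false whenever $d_2<d_1<1$.

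Indeed, the variant can never leave the set of states with $s=0$ and $w_1=(0,\dots,0)$. To reach this set from any state, let every response be a penalty and select $a_1$ whenever $s>0$. While $w_1$ is nonzero, a stay at level 0 lasts at most $W$ iterations, so $a_1$ is selected again and again until $w_1$ is zero. The level then falls to 0. Since the chain is finite, it enters the set with probability one, and $E[P_1(t)]\to0$ for every $N$ and $W$.

A valid proof must therefore use the tie rule to escape from the lowest levels. This is the purpose of (2).

## V. PROOF OF EPSILON-OPTIMALITY

**Theorem:** Consider the EDEL automaton of Section III in a stationary environment with $0\le d_j<d_i\le1$. For every $W\ge W_{min}=\lfloor(d_i-d_j)^{-2}\rfloor+1$,

$$\lim_{N\to\infty}\ \lim_{t\to\infty}E[P_i(t)]=1.$$

More generally, this holds for every $W$ such that

$$q:=\Pr[B_i>B_j]>1/2, \tag{3}$$

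where $B_1,B_2$ are independent binomial variables with parameters $(W,d_1)$ and $(W,d_2)$.

**Proof:** We may take $i=1$, since exchanging the actions only replaces $s$ by $N-s$ and $g(x)$ by $1-g(1-x)$. The difference $B_1-B_2$ has mean $W(d_1-d_2)$ and variance at most $W/2$. Chebyshev's inequality gives $1-q\le 1/(2W(d_1-d_2)^2)$, so $W\ge W_{min}$ implies (3).

Fix $W$ satisfying (3), and let $0<\delta\le1/5$. The estimates below hold for all sufficiently large $N$, depending on $\delta$.

*Step 1: a favorable run.* Call an iteration *favorable* if $s<N$ and $a_2$ is selected and penalized, or if $s=N$ and $a_1$ is selected and rewarded. This has positive probability in every state, because $d_2<1$ and $d_1>0$.

Consider an unbroken run of favorable iterations. Once $a_2$ has been selected $W$ times, $d_2'=0$. The level then climbs to $N$ by (2) and stays there by (1). So the run selects $a_2$ only finitely often, and its state is eventually constant. Every recurrent class of the finite Markov chain $X$ therefore contains a self-loop and is aperiodic. Hence the law of $X(t)$ converges to a stationary distribution $\pi$. For a real interval $I$, write $\pi I$ for the probability under $\pi$ that $s\in I$.

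Now start below level $\delta N$ and make $W+\lceil\delta N\rceil$ favorable iterations. The level cannot exceed $N/2$, so each of them has probability at least

$$\rho=(1-d_2)(1-g(1/2))>0.$$

The last $\lceil\delta N\rceil$ of them raise the level, which thus ends in $[\delta N,N/2]$. By stationarity,

$$\rho^{\,\delta N+W+1}\,\pi[0,\delta N)\ \le\ \pi[\delta N,N/2]. \tag{4}$$

*Step 2: upward drift.* We claim that there is an integer $L=L(\delta)$, independent of $N$, such that

$$E[\,s(L)-s(0)\mid X(0)\,]\ge1\qquad\text{whenever }\delta N\le s(0)\le(1-\delta)N. \tag{5}$$

For fixed $L$ and large $N$, the level meets neither boundary during these $L$ iterations.

First freeze $P_1$ at its initial value, so that the selections do not depend on the responses. Let $T$ be the number of iterations until both actions have been selected $W$ times. Then

$$E[T]\le M:=\frac{W}{g(\delta)}+\frac{W}{1-g(1-\delta)}.$$

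Given all the selections, the pair of window sums at any iteration after $T$ is distributed as $(B_1,B_2)$. By (1), that iteration raises the level with probability at least $q$. The expected gain in $L$ iterations is therefore at least $(2q-1)L-2M$. By (3), we can choose $L$ to make this at least 2.

In the true automaton, uniform continuity of $g$ keeps $P_1$ within some $\eta_N\to0$ of its initial value for $L$ iterations. Drive the true and frozen automata with the same uniform random numbers. They then differ with probability at most $L\eta_N$, so their expected gains differ by at most $2L^2\eta_N\le1$. This proves (5).

*Step 3: the balance inequality.* Let $\delta N\le m\le(1-\delta)N$, and let $f(x)$ be the point of $[\delta N,m+L]$ nearest to $x$. Since $|s(L)-s(0)|\le L$,

$$f(s(L))-f(s(0))\ \ge\ \begin{cases}s(L)-s(0)&\text{if }s(0)\in[\delta N,m],\\ -L&\text{if }s(0)\in(m,m+2L],\\ 0&\text{otherwise.}\end{cases}$$

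When $X(0)$ has law $\pi$, the left side has mean zero. Taking expectations and using (5), we obtain

$$\pi[\delta N,m]\ \le\ L\,\pi(m,m+2L]. \tag{6}$$

Equivalently, $\pi[\delta N,m]\le\frac{L}{L+1}\,\pi[\delta N,m+2L]$. Starting from $m=(1-2\delta)N$, we can apply this at least $\delta N/(2L)$ times in succession, which gives

$$\pi[\delta N,(1-2\delta)N]\ \le\ \Big(\frac{L}{L+1}\Big)^{\delta N/(2L)}. \tag{7}$$

*Step 4: the limit.* The case $\delta=1/5$ of (7) gives a fixed $\theta<1$ such that $\pi[N/5,3N/5]\le\theta^N$. Now take any $\delta\le 1/5$ small enough that $\rho^\delta>\theta$, and let $L=L(\delta)$. By (4), and by (6) with $m=N/2$,

$$\rho^{\,\delta N+W+1}\,\pi[0,\delta N)\ \le\ \pi[\delta N,N/2]\ \le\ L\,\pi(N/2,N/2+2L]\ \le\ L\theta^N.$$

Hence $\pi[0,\delta N)\to0$ as $N\to\infty$. Together with (7), this shows that $\pi((1-2\delta)N,N]\to1$. Therefore

$$\liminf_{N\to\infty}\ \lim_{t\to\infty}E[P_1(t)]=\liminf_{N\to\infty}E_\pi[g(s/N)]\ \ge\ g(1-2\delta).$$

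Letting $\delta\to0$ completes the proof. **q.e.d.**

Condition (3) is the requirement imposed in inequality (7) of [4], so the small window sizes quoted there are justified. Reward probabilities 0.5 and 0.3 with $W=3$ give $q=0.54425$. Reward probabilities 0.8 and 0.3 with $W=1$ give $q=0.56$.

## VI. CONCLUSION

The epsilon-optimality theorem for the two-action EDEL automaton in stationary environments holds under the window condition that its authors proposed. Away from the boundaries the level drifts upward, and the balance inequality (6) makes the stationary mass there exponentially small. The tie rule supplies a run of penalties that leads out of the lowest levels, so their mass vanishes as well. The example of Section IV shows that this use of the tie rule cannot be omitted.

## VII. REFERENCES

[1] K.S. Narendra and M.A.L. Thathachar, "Learning Automata - A Survey", IEEE Trans. Syst., Man, Cybern., vol. SMC-4, no. 4, pp. 323-334, 1974.

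[2] B.J. Oommen, "Absorbing and Ergodic Discretized Two-Action Learning Automata", IEEE Trans. Syst., Man, Cybern., vol. SMC-16, no. 2, pp. 282-293, 1986.

[3] B.J. Oommen and J.P.R. Christensen, "Epsilon-Optimal Discretized Linear Reward-Penalty Learning Automata", IEEE Trans. Syst., Man, Cybern., vol. SMC-18, no. 3, pp. 451-458, 1988.

[4] A.V. Vasilakos and G.I. Papadimitriou, "Ergodic Discretized Estimator Learning Automata with High Accuracy and High Adaptation Rate for Nonstationary Environments", Proc. IEEE Int. Conf. on Tools for Artificial Intelligence, 1990. (A journal version appeared in Neurocomputing in 1992; we have not consulted it.)

[5] M.A.L. Thathachar and P.S. Sastry, "A New Approach to the Design of Reinforcement Schemes for Learning Automata", IEEE Trans. Syst., Man, Cybern., vol. SMC-15, no. 1, pp. 168-175, 1985.

[6] B.J. Oommen and J.K. Lanctôt, "Discretized Pursuit Linear Reward-Inaction Automata", Technical Report TR-157, Carleton University, 1989.

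[7] R. Martin and O. Tilak, "On ε-Optimality of the Pursuit Learning Algorithm", J. Appl. Probab., vol. 49, no. 3, pp. 795-805, 2012.

[8] X. Zhang, B.J. Oommen, O.-C. Granmo and L. Jiao, "A Formal Proof of the ε-Optimality of Discretized Pursuit Algorithms", Applied Intelligence, doi:10.1007/s10489-015-0670-1, 2015.

[9] H.J. Kushner and G.G. Yin, "Stochastic Approximation and Recursive Algorithms and Applications", 2nd ed., Springer, 2003.

[10] D. Bertsimas, D. Gamarnik and J.N. Tsitsiklis, "Performance of Multiclass Markovian Queueing Networks via Piecewise Linear Lyapunov Functions", Ann. Appl. Probab., vol. 11, no. 4, pp. 1384-1428, 2001.

[11] B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications", Adv. Appl. Probab., vol. 14, no. 3, pp. 502-525, 1982.
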